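\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[T1]{fontenc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nm}[1]{\langle #1\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Stationary Preferences With and Without Knowledge of the User}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recommendations change the preferences that they are meant to serve. Dean and Morgenstern asked whether a recommender can keep a user close to their initial preferences under biased assimilation. They obtained logarithmic regret for a known user, under spectral gap and alignment assumptions, and left open the case of an unknown user with noisy ratings.

We improve their bound to a constant, using a deterministic policy. For small enough initial step size, our condition on the items is also necessary: without it, regret is linear. We then show that one non-personalized sequence gives every user constant regret if and only if the items form a scalable frame.

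For every other item set, learning from noisy ratings costs $\Omega(\log T)$ regret. It can cost much more, because holding a user in place may erase the evidence of where they began. For step sizes $\eta/(t+s)$ with $s$ large, we give an algorithm with regret $O(\log T)$ when $\gamma=0$ and $O(T^{2\eta\gamma})$ when $0<2\eta\gamma<1$, where $\gamma$ is the value of a semidefinite program. In two dimensions, and in any dimension when the items form a basis, the optimal exponent is exactly $\min\{1,2\eta\gamma\}$.
\end{abstract}

\section{Introduction}

A platform that chooses what a person reads or watches also influences what that person will want next. When people move toward content they like and away from content they dislike, a shared stream of content can polarize a population~\cite{hjmr,gkt}. A personalized stream can instead pull each user onto a single item~\cite{dm}. It is natural to ask whether a platform can avoid both effects.

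Dean and Morgenstern~\cite{dm} made this question precise by charging the recommender regret $R(T)=\sum_{t<T}(1-p_t^\top p_0)$ for moving the preference vector $p_t$. Their main guarantee~\cite[Corollary 7]{dm} concerns step sizes $\eta/(t+s)$ and items $q$ drawn independently from a distribution designed for a known $p_0$. Suppose that $p_0$ is the top eigenvector of $\E[qq^\top]$, with eigengap $\Delta$, and that the items used have nonnegative inner products with each other and with $p_0$. If $\eta\ge 8/\Delta$ and $s$ is at least of order $\log(T/\delta)$, then with probability $1-\delta$,
\begin{equation}\label{eq:dm}
R(T)\le 4e^2(s+2)\bigl(1+\log(1+T/s)\bigr).
\end{equation}
In this work we remove the dependence on $T$ from~\eqref{eq:dm}, identify the condition that the items must satisfy, and study the cost of not knowing $p_0$.

\subsection{Our Contributions}
\begin{itemize}
\item {\bf For a known user, regret is constant} (Theorem~\ref{thm:known}). If $p_0$ is a top eigenvector with any positive gap, this holds for all $\eta,s>0$, with no alignment assumption and no failure probability. For large $s$, it suffices that $p_0$ is any eigenvector. If no item distribution makes $p_0$ an eigenvector, every policy has linear regret.
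\item {\bf One sequence keeps all users stationary exactly when the items form a scalable frame} (Theorem~\ref{thm:scalable}). The sequence uses no feedback.
\item {\bf We give an algorithm for an unknown user with noisy ratings} (Theorem~\ref{thm:upper}), the problem posed in~\cite[Section 6]{dm}.
\item {\bf We prove lower bounds for learning} (Theorems~\ref{thm:log} and~\ref{thm:poly}). Logarithmic regret is unavoidable for every non-scalable item set. The polynomial exponent of our algorithm is optimal when $d=2$ or the items form a basis.
\end{itemize}

\section{Related Work}

\subsection{Preference Dynamics and Non-Manipulation}
The dynamics are due to H\k{a}z{\l}a et al.~\cite{hjmr}, and Gaitonde et al.~\cite{gkt} extended their analysis of polarization. The stationarity objective and its connection to eigenvectors are from~\cite{dm}, whose bound rests on a streaming PCA result of Huang et al.~\cite{hnw}. We know of no later improvement of~\eqref{eq:dm}. In other models, Carroll et al.~\cite{carroll} penalize induced preference shifts, Agarwal and Brown~\cite{ab} bound regret under adaptive preferences, and Gr\"unter et al.~\cite{grunter} constrain a curator's influence on choices.

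\subsection{Control of Matrix Products}
Our greedy analysis follows the idea of Blackwell approachability~\cite{blackwell} and herding~\cite{welling}, and our scheduling rule is a simple form of chairman assignment~\cite{tijdeman}. Scalable frames were introduced by Kutyniok et al.~\cite{kopt}. To steer all users at once, we use controllability on Lie groups~\cite{js} and iterated steering by nilpotent approximation~\cite{ls,bellaiche}. To prove lower bounds for online PCA, Zheng~\cite{zheng} recently built cycles of rank-one updates whose product is scalar. There the update vectors are designed, and their lengths can be tuned to the step size. Here they are prescribed, and the product must be nearly scalar at every time.

\subsection{Lower Bounds in Adaptive Control}
The van Trees inequality~\cite{gl} is an established route to regret lower bounds, as is the idea that low regret limits the information gathered; see~\cite{zs,liu}. Lee et al.~\cite{lee} give a version restricted to a data-dependent event. We run the underlying integration by parts with path-dependent weights, controlled by a telescoping argument in the style of Lai and Wei~\cite{lw}.

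\section{Setting}

The item set is $Q=\{q_1,\dots,q_N\}\subset\mathcal S^{d-1}$, with $d\ge2$. Write $P_i=q_iq_i^\top$ and $\nm{x}=x/\|x\|$. Recommending item $i_t$ at time $t$ gives
\[p_{t+1}=\nm{(I+\eta_tP_{i_t})p_t}.\]
Thus $p_t=\nm{\Phi_tp_0}$, where $\Phi_0=I$ and $\Phi_{t+1}=(I+\eta_tP_{i_t})\Phi_t$. Unless stated otherwise, $\eta_t=\eta/(t+s)$ with $\eta,s>0$. The items and step sizes are known. With $r_t=\|p_t-p_0\|$, the regret is
\[R(T)=\sum_{t<T}(1-p_t^\top p_0)=\tfrac12\sum_{t<T}r_t^2.\]

For a probability vector $\alpha\in\R^N$ and a unit vector $p$, define
\[\Sigma_\alpha=\sum_i\alpha_iP_i,\qquad g_i(p)=P_ip-(p^\top P_ip)p,\qquad g_\alpha=\sum_i\alpha_ig_i.\]
Each $g_i$ is $2$-Lipschitz on the sphere and has norm at most $1/2$, and (Lemma~\ref{lem:step})
\begin{equation}\label{eq:step}
\|p_{t+1}-p_t\|\le\eta_t/2,\qquad \|p_{t+1}-p_t-\eta_tg_{i_t}(p_t)\|\le\eta_t^2.
\end{equation}

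\begin{definition}
The \emph{holding weights} of $p$ form the polytope $H(p)=\{\alpha:g_\alpha(p)=0\}$. These are the weights for which $p$ is an eigenvector of $\Sigma_\alpha$. The set $Q$ is \emph{scalable} if $\Sigma_\alpha=I/d$ for some $\alpha$.
\end{definition}

Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_d$. The letters $c,C$ denote positive constants that do not depend on time and may change between lines. We often use $\|\nm x-\nm y\|\le2\|x-y\|/\|x\|$ and $\|\Phi_tx\|\ge\|x\|$.

\section{Stationary Preferences with Constant Regret}\label{sec:const}

\subsection{Greedy Recommendations}

Suppose $p_0$ is known. If some $g_i(p_0)=0$, repeating item $i$ gives zero regret, so we exclude this case. Given $\alpha\in H(p_0)$ with support $S$, put
\[\mathcal L=\mathrm{span}\{g_i(p_0):i\in S\},\qquad \rho=\min_{u\in\mathcal L,\ \|u\|=1}\ \max_{i\in S}u^\top g_i(p_0).\]
A strictly positive combination of these vectors vanishes, so $0<\rho\le1/2$. The \emph{greedy policy} chooses $i_t\in S$ to maximize $p_0^\top p_{t+1}$.

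\begin{thm}\label{thm:known}
\begin{enumerate}
\item[(a)] If $\alpha\in H(p_0)$ and $s\ge\max\{8\eta,3\}/\rho^2$, then the greedy policy satisfies, for all $t$ and $T$,
\[r_t\le\frac{\eta_t}{\rho},\qquad R(T)\le\frac{\eta^2}{2\rho^2s}\le\frac{\eta}{16}.\]
The bound on $r_t$ also holds for any constant step size at most $\rho^2/8$.
\item[(b)] If $p_0$ is the top eigenvector of $\Sigma_\alpha$ and $\lambda_1>\lambda_2$, then for all $\eta,s>0$ the greedy policy has $r_t=O(\eta_t)$ and $\sup_TR(T)<\infty$.
\item[(c)] If $H(p_0)=\emptyset$, then every sequence of items has $R(T)\ge cT-C$.
\end{enumerate}
\end{thm}

Part (b) covers every instance to which~\eqref{eq:dm} applies. The rate $r_t=O(\eta_t)$ is optimal. Indeed,~\eqref{eq:step} gives $r_t+r_{t+1}\ge\eta_t(\min_i\|g_i(p_0)\|-2r_t-\eta_t)$ for every policy.

\begin{proof}
(a) For $i\in S$ we have $q_i^\top p_0\ne0$, so $q_i\in\R p_0+\mathcal L$. Hence $p_t$ stays in this subspace. Write $h=\eta_t$ and $r=r_t$, and suppose $r,h\le\rho/8$. The component of $p_t-p_0$ in $\mathcal L$ has norm $r\sqrt{1-r^2/4}\ge7r/8$. So some $i\in S$ has $(p_t-p_0)^\top g_i(p_0)\le-7\rho r/8$. The greedy item does at least as well as this one, and~\eqref{eq:step} gives
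\begin{equation}\label{eq:drift}
r_{t+1}^2\le r^2-\tfrac74\rho hr+2r(2hr+h^2)+\tfrac14h^2\le r^2-\rho hr+\tfrac14h^2.
\end{equation}
The right side is convex in $r$, and its maximum on $[0,h/\rho]$ is $(1-3\rho^2/4)h^2/\rho^2$. Therefore $r_t\le\eta_t/\rho$ implies $r_{t+1}\le\eta_{t+1}/\rho$ whenever
\begin{equation}\label{eq:cond}
\eta_t\le\rho^2/8\quad\text{and}\quad\eta_{t+1}^2\ge(1-3\rho^2/4)\eta_t^2.
\end{equation}
The hypotheses give~\eqref{eq:cond} for all $t$. Finally, $r_0=0$ and $\sum_{t\ge1}\eta_t^2\le\eta^2/s$.

(b) Let $c_t=p_0^\top p_t$ and suppose $c_t>0$. Put $z_i=(I+hP_i)p_t$. The greedy choice gives $c_{t+1}\|z_i\|\ge p_0^\top z_i$ for all $i\in S$. Also,
\[\sum_i\alpha_ip_0^\top z_i=(1+h\lambda_1)c_t,\qquad \sum_i\alpha_i\|z_i\|^2\le1+(2h+h^2)\bigl(\lambda_1c_t^2+\lambda_2(1-c_t^2)\bigr).\]
Thus $c_{t+1}>0$. By Cauchy--Schwarz, $u_t=c_t^{-2}-1$ satisfies
\[u_{t+1}\le\frac{(1+(2h+h^2)\lambda_2)u_t+h^2\lambda_1(1-\lambda_1)}{(1+h\lambda_1)^2}.\]
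For large $t$, this is at most $(1-(\lambda_1-\lambda_2)\eta_t)u_t+\eta_t^2$. Since $\eta_t\to0$ and $\sum\eta_t=\infty$, we get $u_t\to0$, and so $r_t\to0$. Hence~\eqref{eq:drift} and~\eqref{eq:cond} hold for all large $t$. While $r_t>\eta_t/\rho$, inequality~\eqref{eq:drift} gives $r_{t+1}\le r_t-3\rho\eta_t/8$. This cannot continue forever, and once it stops, the induction in (a) applies.

(c) Apply Lemma~\ref{lem:escape} with $z_t=p_t$ and $G_i=g_i(p_0)$.
\end{proof}

\subsection{One Sequence for All Users}

We next ask when the recommender needs no information about the user.

\begin{thm}\label{thm:scalable}
\begin{enumerate}
\item[(a)] Let $Q$ be scalable. For all $\eta,s>0$ there are a fixed sequence of items and a constant $C$ such that $r_t\le C\eta_t$ for all $t$ and all $p_0\in\mathcal S^{d-1}$. In particular, all users have uniformly bounded regret. The bound on $r_t$ also holds for every sufficiently small constant step size, with $C$ depending only on $Q$.
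\item[(b)] Let $Q$ be non-scalable. Take $d+1$ initial preferences, any $d$ of which are linearly independent. Under any common sequence of items, their regrets sum to at least $cT-C$.
\end{enumerate}
\end{thm}

Weights with $\Sigma_\alpha=I/d$ cancel the first-order drift of every user. The updates need not commute, however, so higher-order errors remain, and any error that persists causes linear regret. Appendix~\ref{app:const} proves (a) by using the order of the items to cancel these errors.

\begin{proof}[Proof of (b)]
Left multiplication by $P_i$ is an orthogonal projection for the Frobenius inner product. So Lemma~\ref{lem:step} applies to $Z_t=\Phi_t/\|\Phi_t\|_F$. The drifts at $Z_0=I/\sqrt d$ are $(P_i-I/d)/\sqrt d$, and their convex hull misses zero. By Lemma~\ref{lem:escape}, $\|Z_t-Z_0\|_F\ge\varepsilon$ for at least $cT-C$ times $t<T$.

Call the initial preferences $\theta_0,\dots,\theta_d$. It suffices to bound $\sum_j\|\nm{Z\theta_j}-\theta_j\|^2$ away from zero over invertible $Z$ with $\|Z\|_F=1$ and $\|Z-Z_0\|_F\ge\varepsilon$. If this were impossible, a limit point $Z\ne Z_0$ would satisfy $Z\theta_j=\|Z\theta_j\|\theta_j$ for all $j$. Every coordinate of $\theta_0$ in the basis $\theta_1,\dots,\theta_d$ is nonzero, so these eigenvalues coincide. Then $Z=Z_0$, a contradiction.
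\end{proof}

\section{Stationary Preferences from Noisy Ratings}\label{sec:noisy}

Now $p_0$ is unknown, and the recommender observes $y_t=q_{i_t}^\top p_t+w_t$. Given the past and $i_t$, the noise has mean zero and variance at most $\sigma^2$.

\subsection{Estimating and Restoring Preferences}

Suppose a user is held near $\theta$ with weights $\alpha\in H(\theta)$. The least eigendirection of $\Sigma_\alpha$ then shrinks relative to $\theta$ like $t^{-\eta\Gamma(\alpha,\theta)}$, where
\[\Gamma(\alpha,\theta)=\theta^\top\Sigma_\alpha\theta-\lambda_d(\Sigma_\alpha).\]
Later ratings say correspondingly less about the initial preference in that direction. We therefore define the \emph{forgetting rate} by the semidefinite program
\[\gamma(\theta)=\min_{\alpha\in H(\theta)}\Gamma(\alpha,\theta)\ \ge0.\]

\begin{definition}
A unit vector $\theta$ is \emph{regular} if $H(\theta)\ne\emptyset$, it is orthogonal to no item, and it lies in no proper subspace spanned by items.
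\end{definition}

The first condition is necessary by Theorem~\ref{thm:known}(c), and the others exclude a null set.

Algorithm~\ref{alg} works in epochs $[t_m,t_{m+1})$ of length $n_m$. Set $t_0=0$ and $t_1=\lceil\sqrt s\rceil$. For $m\ge1$, let $t_{m+1}$ be the least integer with $\sum_{t_m\le t<t_{m+1}}\eta_t\ge\nu$, where $\nu>0$ is a parameter. In epoch $m$, write $\Psi_t=\Phi_t\Phi_{t_m}^{-1}$ and
\[F_m(z)=\frac1{n_m}\sum_{t_m\le t<t_{m+1}}P_{i_t}\nm{\Psi_tz},\qquad Y_m=\frac1{n_m}\sum_{t_m\le t<t_{m+1}}y_tq_{i_t}.\]

\begin{algorithm}[h]
\caption{Estimate and Restore}\label{alg}
\begin{algorithmic}[1]
\State let $\alpha^0$ be uniform
\For{$m=0,1,\dots$}
\For{$k=1,\dots,n_m$}
\State recommend an item $i$ maximizing $k\alpha^m_i-(\text{earlier uses of $i$ in this epoch})$
\EndFor
\State choose a unit vector $\hat z$ minimizing $\|F_m(\hat z)-Y_m\|$
\State set $\hat\theta=\hat\theta_{m+1}=\nm{\Phi_{t_m}^{-1}\hat z}$ and $\hat p=\hat p_{m+1}=\nm{\Psi_{t_{m+1}}\hat z}$
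\State let $\alpha^{m+1}$ minimize $\Gamma(\alpha,\hat\theta)$ subject to $\nu g_\alpha(\hat\theta)=-(I-\hat\theta\hat\theta^\top)\hat p$ (uniform if infeasible)
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let $\mathcal K$ be a compact set of regular vectors with $\sup_{\mathcal K}2\eta\gamma<1$, and let $\delta\in(0,1)$. Take $\nu$ sufficiently small, and then $s$ sufficiently large. There is a constant $C$ such that, for every $p_0\in\mathcal K$, Algorithm~\ref{alg} has an event $\mathcal E$ of probability at least $1-\delta$ with
\[\E[R(T)\mathbf 1_{\mathcal E}]\le C\sum_{t=1}^Tt^{2\eta\gamma(p_0)-1}\qquad\text{for all }T.\]
\end{thm}

The bound is $O(\log T)$ if $\gamma(p_0)=0$ and $O(T^{2\eta\gamma(p_0)})$ otherwise. None of $\nu$, $s$ and $\mathcal E$ depends on $T$. Markov's inequality and Borel--Cantelli along $T=2^k$ give $\limsup_T\log R(T)/\log T\le2\eta\gamma(p_0)$ almost surely on $\mathcal E$. The proof is in Appendix~\ref{app:upper}.

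\subsection{Lower Bounds}

In this subsection the noise is i.i.d.\ $N(0,\sigma^2)$ with $\sigma>0$, the values $\eta,s>0$ are arbitrary but fixed, and policies may be randomized. The first result shows that ratings cannot substitute for scalability.

\begin{thm}\label{thm:log}
Let $Q$ be non-scalable, and let $U\subset\mathcal S^{d-1}$ be nonempty and open. There are a prior on $U$ and a constant $C$ such that, when $p_0$ is drawn from this prior, every policy satisfies
\[\Pr[R(T)\le A]\le\frac{CA}{\log T}\qquad\text{for all }T\ge2,\ A\ge1.\]
\end{thm}

Together with Theorem~\ref{thm:scalable}, this says that bounded regret on an open set of unknown users is possible if and only if $Q$ is scalable.

For the second result, set $\gamma_-(\theta)=\gamma(\theta)$ if $H(\theta)$ is a single point. If $H(\theta)$ has more than one point, set
\[\gamma_-(\theta)=\min_{\alpha\in H(\theta)}\bigl(\theta^\top\Sigma_\alpha\theta-\lambda_2(\Sigma_\alpha)\bigr).\]

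\begin{thm}\label{thm:poly}
Fix any $Q$ and any policy that runs for all time. For almost every $p_0$ with $H(p_0)\neq\emptyset$ and $\gamma_-(p_0)>0$, almost surely
\[\limsup_{T\to\infty}\frac{\log R(T)}{\log T}\ge\min\{1,2\eta\gamma_-(p_0)\}.\]
\end{thm}

The proofs are in Appendices~\ref{app:log} and~\ref{app:poly}. If $d=2$, then $\gamma_-=\gamma$. The same holds if $Q$ is a basis and $\theta$ is regular, since then $\sum_i\alpha_i(q_i^\top\theta)q_i\in\R\theta$ determines $\alpha$. In both cases the exponent of Theorem~\ref{thm:upper} is optimal, and for $2\eta\gamma\ge1$ the trivial exponent $1$ is optimal.

\paragraph{An example.}
Take two items $(\cos\phi,\pm\sin\phi)$ with $0<\phi<\pi/4$, and let $p_0=(\cos\vartheta,\sin\vartheta)$. Holding weights exist exactly when $|\tan2\vartheta|\le\tan2\phi$, and their eigengap is $\Delta=\cos2\phi/|\cos2\vartheta|$. For large $s$, the optimal rates, in the senses of the theorems above, are as follows.
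\begin{center}
\begin{tabular}{llll}
\toprule
User & Role of $p_0$ & Known $p_0$ & Noisy ratings\\
\midrule
$|\vartheta|<\phi$ & top eigenvector & constant & exponent $\min\{1,2\eta\Delta\}$\\
$\phi<|\vartheta|<\pi/2-\phi$ & never an eigenvector & $T$ & $T$\\
$|\vartheta-\pi/2|<\phi$ & bottom eigenvector & constant & $\log T$\\
\bottomrule
\end{tabular}
\end{center}
The first row is the setting of~\eqref{eq:dm}. There the assumption $\eta\ge8/\Delta$, which gives fast convergence for a known user, forces exponent $1$ for an unknown one.

\section{Conclusion and Discussion}

Once the initial step size is small, a known user can be held with constant regret whenever sublinear regret is possible at all. For an unknown user, the cost depends on the geometry of the items. The resulting design rule differs from that of~\cite{dm}, which maximizes the eigengap. A recommender that is still learning benefits from weak contraction, since contraction erases the information it needs.

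Some questions remain. For general item sets with $d\ge3$, we place the optimal exponent only between the values given by $\gamma_-$ and $\gamma$. Theorem~\ref{thm:poly} does not cover policies, or offsets $s$, that are tuned to a known horizon. Finally, apart from Theorem~\ref{thm:known}(a), we have not tracked how the constants depend on $Q$ and $d$.

\appendix

\section{Proofs of results in Section~\ref{sec:const}}\label{app:const}

\begin{proof}[Proof of Theorem~\ref{thm:scalable}(a)]
Let $\Sigma_\alpha=I/d$, and use only items in the support of $\alpha$. Put $X_i=P_i-I/d$, $\tau_t=\log(1+\eta_t)$ and $M_t=\Phi_t/(\det\Phi_t)^{1/d}$. Then
\[M_{t+1}=e^{\tau_tX_{i_t}}M_t,\qquad\sum_i\alpha_iX_i=0,\qquad r_t\le2\|M_t-I\|.\]
Let $\mathfrak g$ be the Lie algebra generated by the $X_i$. Let $G$ be the corresponding connected matrix group, with its Lie group topology.

\emph{Words.} A word is a nonempty finite list of pairs $(i_j,c_j)$ with $c_j>0$. Its value is $e^{c_\ell X_{i_\ell}}\cdots e^{c_1X_{i_1}}$. In any connected Lie group whose Lie algebra is generated by elements with a vanishing positive combination, these values are dense. Indeed, their closure is a semigroup. It contains each $e^{-cX_i}$ by the Lie product formula, since $-X_i$ is a positive combination of the other generators. And the one-parameter subgroups of a generating set of the Lie algebra generate the connected group~\cite{js}.

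To \emph{play a word at scale $\delta$}, recommend $i_1$ until the accumulated $\tau_t$ first reaches $\delta c_1$, then do the same for $i_2$, and so on. Starting from time $t$, each overshoot is at most $\eta_t$.

\emph{Rescaling.} Let $V_0=0$, $V_1=\mathrm{span}\{X_i\}$ and $V_{j+1}=V_j+[V_1,V_j]$. Let $W_j$ be the orthogonal complement of $V_{j-1}$ in $V_j$, and let $D_\delta$ act on $W_j$ as multiplication by $\delta^j$. Since $[V_j,V_k]\subset V_{j+k}$, the bracket $[x,y]_\delta=D_\delta^{-1}[D_\delta x,D_\delta y]$ is polynomial in $\delta$. At $\delta=0$ it is a nilpotent Lie bracket. The $X_i$ still generate, because $[W_1,W_j]_0=W_{j+1}$. Let $*_0$ be the group law on $\mathfrak g$ given by its Baker--Campbell--Hausdorff series. As $\delta\to0$,
\[x*_\delta y:=D_\delta^{-1}\log(e^{D_\delta x}e^{D_\delta y})\longrightarrow x*_0y\]
uniformly on bounded sets. On a small ball, this follows from uniform convergence of the series for $[\cdot,\cdot]_\delta$. The identity $x*_\delta y=D_R(D_R^{-1}x*_{R\delta}D_R^{-1}y)$ extends it to any bounded set.

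Let $B$ be the closed Frobenius unit ball of $\mathfrak g$, and let $U_\delta=\exp(D_\delta B)$. These are neighborhoods of $I$ in $G$ that increase with $\delta$. For $\delta\le1$ they lie within distance $2\delta$ of $I$.

\emph{One correction.} By density in $(\mathfrak g,*_0)$, each $x\in B$ is carried into the interior of $D_{1/2}B$ by left multiplication with the value of some word. This persists under small changes of $x$ and the $c_j$, and when $*_0$ is replaced by $*_\delta$ with $\delta$ small. By compactness of $B$, there are a finite list of words and $\varepsilon\in(0,1)$ with the following property.
\begin{quote}
$(*)$ Suppose $\delta\le\varepsilon$, $\eta_t\le\varepsilon\delta$ and $M_t\in U_\delta$. Then playing some listed word at scale $\delta$ ends at a time $t'>t$ with $M_{t'}\in U_{\delta/2}$. Moreover $\sum_{t\le k<t'}\tau_k\le C\delta$, so $\|M_k-I\|\le C\delta$ for $t\le k\le t'$.
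\end{quote}
For a constant step size $h\le\varepsilon^2$, iterating $(*)$ with $\delta=h/\varepsilon$ from $M_0=I$ proves the claim.

\emph{Decreasing step sizes.} In $(*)$ we have
\[C\delta\ge(t'-t)\eta_{t'}/2=(\eta/2)(1-\eta_{t'}/\eta_t).\]
So there is $\delta_0\in(0,\varepsilon]$ such that $\delta\le\delta_0$ implies $\eta_{t'}\ge\eta_t/2$. Suppose that at some time $t_*$,
\begin{equation}\label{eq:capture}
\eta_{t_*}\le\varepsilon\delta_0\quad\text{and}\quad M_{t_*}\in U_{\delta_0}.
\end{equation}
Put $K=\delta_0/\eta_{t_*}$. Applying $(*)$ with $\delta=K\eta_t$ takes $M_t\in U_{K\eta_t}$ to $M_{t'}\in U_{K\eta_{t'}}$. Iterating gives $\|M_t-I\|=O(\eta_t)$.

It remains to reach~\eqref{eq:capture}. Play arbitrarily until a time $t_1$ with $\eta_{t_1}\le\varepsilon\delta_0$. Apply the iteration just described to $M_tM_{t_1}^{-1}$, which starts at $I$. Then $M_t\to M_{t_1}$ in $G$ along the times at which words end. By density in $G$, some word has a value $w$ with $wM_{t_1}$ in the interior of $U_{\delta_0}$. Interrupt the iteration at a sufficiently late such time and play this word at scale $1$. By continuity,~\eqref{eq:capture} then holds.
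\end{proof}

\section{Proofs of results in Section~\ref{sec:noisy}}

\subsection{Regret Argument for Theorem~\ref{thm:upper}}\label{app:upper}

Write $\theta=p_0$, $\beta=2\eta\gamma(\theta)$ and $s_m=t_m+s$. Until the last step, constants $C$ and $O(\cdot)$ may depend on $Q,\mathcal K,\eta,\nu,\sigma$, but not on $s$, $m$ or $\theta$. Constants $C_0$ are absolute.

\emph{Uniform margins.} Let $\theta$ be regular and $\alpha\in H(\theta)$. The eigenvalue $\theta^\top\Sigma_\alpha\theta$ is positive, so $\theta$ is in the span of the items in the support of $\alpha$. These items therefore span $\R^d$. Thus $\Sigma_\alpha\succ0$, and their drifts $g_i(\theta)$ span $\theta^\perp$, with zero in the interior of their convex hull. By continuity and compactness, there is $\rho>0$ such that for all $\theta\in\mathcal K$:
\begin{enumerate}
\item[(M1)] If $v$ is a unit vector with $\|v-\theta\|\le\rho$, the vectors $g_\alpha(v)$ cover the ball of radius $\rho$ in $v^\perp$.
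\item[(M2)] If $\|g_\alpha(\theta)\|\le\rho$, or if $\alpha$ is uniform, then $\lambda_d(\Sigma_\alpha)\ge\rho$.
\end{enumerate}
For small $\nu$ and large $s$, the step sizes in each epoch sum to at most $2\nu$, and
\begin{equation}\label{eq:geom}
1+\nu/\eta\le s_{m+1}/s_m\le3/2\qquad(m\ge1).
\end{equation}
Define
\[e_m=\|p_{t_m}-\theta\|,\quad f_m=\|\hat\theta_m-\theta\|+\|\hat p_m-p_{t_m}\|,\quad\chi_m=e_m+f_m+1/s_m,\]
and $\kappa_m=\|\Phi_{t_m}^{-1}\|\,\|\Phi_{t_m}\theta\|$. Let $\xi_m$ be the average of $w_tq_{i_t}$ over epoch $m$, so that $\E\|\xi_m\|^2\le\sigma^2/n_m$.

\emph{Step 1: scheduling.} Fix an epoch, and write $\alpha=\alpha^m$ and $\Sigma=\Sigma_\alpha$. After $k$ steps, the deficits $k\alpha_i-(\text{uses of }i)$ sum to zero. Each exceeds $-1$, because only a positive deficit is ever decremented. So all partial sums of $P_{i_t}-\Sigma$ have norm at most $2N$.

Let $u_t=\sum_{t_m\le k<t}\eta_k$ and $V_t=e^{u_t\Sigma}$. With sums over $t_m\le k<t$,
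\[\Psi_t-V_t=\sum_k\eta_kP_{i_k}(\Psi_k-V_k)+\sum_k(P_{i_k}-\Sigma)\eta_kV_k+O(1/s_m).\]
The sequence $\eta_kV_k$ has norm and total variation $O(1/s_m)$. Summation by parts and Gr\"onwall's inequality give
\begin{equation}\label{eq:avg}
\Psi_t=e^{u_t\Sigma}+O(1/s_m)\qquad(t_m\le t\le t_{m+1}).
\end{equation}

\emph{Step 2: estimation.} Suppose $\lambda_d(\Sigma)\ge\rho$. Since $\|\Psi_t-I\|\le e^{2\nu}-1$, the map $z\mapsto\nm{\Psi_tz}-z$ is $C_0\nu$-Lipschitz on the sphere. Hence
\[\|F_m(z)-F_m(z')\|\ge(\rho-2N/n_m-C_0\nu)\|z-z'\|\ge\tfrac\rho2\|z-z'\|.\]
As $Y_m=F_m(p_{t_m})+\xi_m$, we obtain $\|\hat z-p_{t_m}\|\le4\|\xi_m\|/\rho$. Since $\|\Phi_{t_m}^{-1}p_{t_m}\|=1/\|\Phi_{t_m}\theta\|$ and $\kappa_m\ge1$, this gives
\begin{equation}\label{eq:est}
f_{m+1}\le C\kappa_m\|\xi_m\|.
\end{equation}

\emph{Step 3: control.} We claim that there is $\varepsilon_0>0$ such that, if $m\ge1$ and $\chi_m\le\varepsilon_0$, then $\lambda_d(\Sigma)\ge\rho$ and
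\begin{align}
e_{m+1}&\le e_m/2+C(f_m+1/s_m),\label{eq:contract}\\
r_t&\le C\chi_m\qquad(t_m\le t\le t_{m+1}),\label{eq:within}\\
\log\kappa_{m+1}&\le\log\kappa_m+\nu\gamma(\theta)+C\chi_m.\label{eq:kappa}
\end{align}

The program defining $\alpha^m$ requires $g_\alpha(\hat\theta_m)=b$, for a vector $b\perp\hat\theta_m$ with $\|b\|\le\chi_m/\nu$. Let $\alpha^*$ attain $\gamma(\theta)$, so that $\|g_{\alpha^*}(\hat\theta_m)\|\le2\chi_m$. Put $\omega=(2+1/\nu)\chi_m/\rho\le1$. By (M1), some $\alpha'$ makes $(1-\omega)\alpha^*+\omega\alpha'$ feasible. Since $\Gamma$ is Lipschitz, the chosen weights satisfy
\begin{equation}\label{eq:nearopt}
\Gamma(\alpha,\theta)\le\gamma(\theta)+C\chi_m.
\end{equation}
Replacing the estimates in the constraint by their true values gives
\begin{equation}\label{eq:deadbeat}
\|p_{t_m}-\theta+\nu g_\alpha(\theta)\|\le C_0(f_m+e_m^2).
\end{equation}
In particular $\|g_\alpha(\theta)\|\le C\chi_m$, so (M2) applies.

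The curve $z(u)=\nm{e^{u\Sigma}p_{t_m}}$ solves $z'=g_\alpha(z)$. By~\eqref{eq:deadbeat} and Gr\"onwall's inequality, $\|z(u)-\theta\|\le C_0(e_m+f_m)$ for $0\le u\le2\nu$. With~\eqref{eq:avg}, this proves~\eqref{eq:within}. It also gives
\[\|z(\nu)-p_{t_m}-\nu g_\alpha(\theta)\|\le C_0\nu(e_m+f_m).\]
Since $u_{t_{m+1}}=\nu+O(1/s_m)$, combining this with~\eqref{eq:avg} and~\eqref{eq:deadbeat} proves~\eqref{eq:contract} for small $\nu$ and $\varepsilon_0$. Finally, $\Sigma\theta=(\theta^\top\Sigma\theta)\theta+O(\chi_m)$, so~\eqref{eq:avg} gives
\[\kappa_{m+1}/\kappa_m\le\|\Psi_{t_{m+1}}^{-1}\|\,\|\Psi_{t_{m+1}}p_{t_m}\|\le e^{\nu\Gamma(\alpha,\theta)}+C\chi_m.\]
With~\eqref{eq:nearopt}, this proves~\eqref{eq:kappa}.

\emph{Step 4: the good event.} Put $a=(1-\sup_{\mathcal K}2\eta\gamma)/4$. Let $\mathcal E$ be the event that $\|\xi_0\|\le s^{-1/8}$ and $\|\xi_m\|\le s_m^{a-1/2}$ for all $m\ge1$. By Chebyshev's inequality and~\eqref{eq:geom}, it fails with probability $O(s^{-1/4}+s^{-2a})$, which is at most $\delta$ for large $s$. We show by induction that on $\mathcal E$,
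\begin{equation}\label{eq:induct}
\chi_m\le\varepsilon_0\quad\text{and}\quad\kappa_m\le2(s_m/s)^{\beta/2}\qquad(m\ge1).
\end{equation}
For $m=1$, both $e_1$ and $\log\kappa_1$ are $O(s^{-1/2})$, and $f_1=O(s^{-1/8})$ by~\eqref{eq:est}. Suppose~\eqref{eq:induct} holds up to $m$. Then~\eqref{eq:est} gives $f_{j+1}\le Cs_j^{-a}$ for $1\le j\le m$. Summing~\eqref{eq:contract} and using~\eqref{eq:geom}, we get $\sum_{j=1}^{m+1}\chi_j\le C(s^{-1/8}+s^{-a})$. Also $m\nu\le\eta\log(s_{m+1}/s)+\eta/s$. Summing~\eqref{eq:kappa} now completes the induction, for large $s$.

\emph{Step 5: regret.} Constants may now depend on $s$. By~\eqref{eq:geom}, \eqref{eq:est} and~\eqref{eq:induct}, the $L^2$ norm of $f_m\mathbf1_{\mathcal E}$ is $O(s_m^{(\beta-1)/2})$. By~\eqref{eq:contract}, Minkowski's inequality and $s_{m+1}/s_m\le3/2$, the same holds for $e_m\mathbf1_{\mathcal E}$. Then~\eqref{eq:within} gives $\E[r_t^2\mathbf1_{\mathcal E}]\le C(t+1)^{\beta-1}$. Summing over $t$ proves the theorem. \qed

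\subsection{Information Argument for Theorem~\ref{thm:log}}\label{app:log}

Condition on the policy's random seed, so that $i_t$ is a function of $y_0,\dots,y_{t-1}$. All constants below are independent of the policy, $T$ and $A$. Let $p_0=\nm x$, where the density $\pi$ of $x$ is the square of a smooth function with compact support in $\{1<\|x\|<2,\ \nm x\in U\}$. Then $\E\|\nabla\log\pi\|^2<\infty$. Derivatives are taken in $x$ with the ratings held fixed.

\emph{Sensitivity.} Let $J_t$ be the Jacobian of $p_t=\nm{\Phi_tx}$, and let $m_t=\nabla\log\|\Phi_tx\|$. Then
\begin{equation}\label{eq:decomp}
\frac{\Phi_t}{\|\Phi_tx\|}=J_t+p_tm_t^\top,\qquad p_t^\top J_t=0,\qquad\|m_{t+1}-m_t\|\le C\eta_t\|J_t\|.
\end{equation}
The last bound follows by differentiating the logarithm of
\[\|\Phi_{t+1}x\|^2/\|\Phi_tx\|^2=1+(2\eta_t+\eta_t^2)(q_{i_t}^\top p_t)^2.\]
Put $a_t=1+\|J_t\|_F^2$ and $\Lambda_t=\sum_{k\le t}a_k$. Since $\sum\eta_k^2<\infty$, Cauchy--Schwarz gives $\|m_t\|\le C\sqrt{\Lambda_t}$. The derivative of $J_t$ in a direction $v$ is
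\[-J_tv\,m_t^\top-p_t(J_tv)^\top J_t-(m_t^\top v)J_t.\]
Hence $\|DJ_t\|\le C\sqrt{a_t\Lambda_t}$ and $\|\nabla\Lambda_t\|\le C\Lambda_t^{3/2}$.

\emph{Weights.} Let $E_t=J_t-J_0$ be the Jacobian of $p_t-p_0$, and define
\[\varphi_t=\Bigl(1+\frac1A\sum_{k\le t}r_k^2\Bigr)^{-2},\qquad\omega_t=\frac{\varphi_t}{\Lambda_t},\qquad W=\E\sum_{t<T}\omega_ta_t.\]
The weights $\omega_t$ decrease and are at most $1$. Comparison with an integral gives $\sum_t\varphi_tr_t^2\le A$. The gradient of $\sum_{k\le t}r_k^2$ has norm at most $C(\Lambda_t\sum_{k\le t}r_k^2)^{1/2}$. As $A\ge1$, it follows that $\|\nabla\omega_t\|\le C\omega_t\sqrt{\Lambda_t}$.

\emph{The score.} The gradient of the log joint density of $(x,y_0,\dots,y_{t-1})$ is
\[S_t=\nabla\log\pi(x)+\sigma^{-2}\sum_{k<t}w_kJ_k^\top q_{i_k}.\]
The noise $w_t$ is independent of $(x,y_0,\dots,y_{t-1})$, so $\E[\omega_t\|S_{t+1}\|^2]\le\E[\omega_t\|S_t\|^2]+\E[\omega_ta_t]/\sigma^2$. With $\omega_{-1}=2$, we have $\omega_{t-1}-\omega_t\ge\omega_ta_t/\Lambda_t$. Telescoping yields
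\begin{equation}\label{eq:score}
\E\sum_{t<T}\omega_ta_t\frac{\|S_t\|^2}{\Lambda_t}\le2\E\|S_0\|^2+\frac W{\sigma^2}.
\end{equation}
Let $V_t=\omega_tE_t^\top(p_t-p_0)$. For fixed $t$, this field and its derivatives are bounded on the support of $\pi$, uniformly in the ratings. Integration by parts in $x$ gives $\E[\operatorname{div}V_t]=-\E[V_t^\top S_t]$. One term of the divergence is $\omega_t\|E_t\|_F^2$. Bounding the others by the estimates above,
\[\E[\omega_t\|E_t\|_F^2]\le C\,\E\Bigl[\sqrt{\varphi_t}\,r_t\cdot\sqrt{\omega_ta_t}\bigl(1+\|S_t\|/\sqrt{\Lambda_t}\bigr)\Bigr].\]
Put $b_t=r_t^2+\|E_t\|_F^2$. Summing over $t$, and using Cauchy--Schwarz and~\eqref{eq:score}, we get
\begin{equation}\label{eq:vt}
\E\sum_{t<T}\omega_tb_t\le A+C\sqrt{A(1+W)}.
\end{equation}

\emph{Non-scalability.} Consider $z_t=(p_t,J_t)$, so that $b_t=\|z_t-z_0\|^2$. The update is smooth in the preference and the step size. Hence $z_t$ has the expansion required by Lemma~\ref{lem:escape}, with $G_i=(g_i(p_0),Dg_i(p_0)J_0)$. Here
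\[Dg_i(p)v=P_iv-(p^\top P_ip)v-2(p^\top P_iv)p.\]
The range of $J_0$ is $p_0^\perp$. So $\sum_i\alpha_iG_i=0$ would give $\Sigma_\alpha p_0=\lambda p_0$ and $\Sigma_\alpha v=\lambda v$ for all $v\perp p_0$. This would mean $\Sigma_\alpha=I/d$, which is excluded. By compactness, the lemma applies uniformly over the support of $\pi$. Thus $\sum_{k\le t}b_k\ge c(t+1)-C$ on every path.

Since $a_k\le C(1+b_k)$, there is $C_1$ with $\sum_{k\le t}(a_k-C_1b_k)\le C_1$ for all $t$. Summation by parts gives $\sum_{t<T}\omega_t(a_t-C_1b_t)\le C_1$. By~\eqref{eq:vt}, $W\le C(A+\sqrt{A(1+W)})$, and so $W\le CA$.

\emph{Conclusion.} The derivative of one update has norm at most $1+\eta_0$, so $\Lambda_t\le C\Lambda_{t-1}$. Hence $a_t/\Lambda_t\ge c\log(\Lambda_t/\Lambda_{t-1})$ for $t\ge1$. As $a_0=\Lambda_0\le d$ and $\Lambda_{T-1}\ge T$, we have $\sum_{t<T}a_t/\Lambda_t\ge c\log T$. On the event $R(T)\le A$, we have $\varphi_t\ge1/9$ for all $t<T$. Therefore $c\log T\cdot\Pr[R(T)\le A]\le W\le CA$. \qed

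\subsection{Forgetting Argument for Theorem~\ref{thm:poly}}\label{app:poly}

Again condition on the random seed. Let $p_0=\nm x$ with $x\sim N(0,I)$. The ratings $y=(y_0,\dots,y_{T-1})$ determine $\Phi_0,\dots,\Phi_T$. They also determine a measurably chosen unit vector $v_T$ minimizing $\|\Phi_Tv_T\|$. Write $p_t(x')$ and $R_{x'}(T)$ for the trajectory and regret of the user $\nm{x'}$ under these same matrices.

Fix rationals $0<\beta<b<1$ and an integer $K$. Let $\mathcal A_T(y)$ be the set of $x$ such that
\[1/K\le\|x\|\le K,\qquad R_x(T)\le KT^\beta,\qquad\|\Phi_tv_T\|\le K(t+1)^{-b/2}\|\Phi_t\nm x\|\quad(t\le T).\]
If the conclusion of the theorem fails on a path, Lemma~\ref{lem:forget} gives $\beta,b,K$ for which $x\in\mathcal A_T$ for all $T$. By a countable union and Fubini's theorem, it suffices to prove $\Pr[x\in\mathcal A_T]\to0$. We do this by finding many disjoint translates of $\mathcal A_T$ with comparable probability.

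\emph{Disjoint translates.} Choose $a$ with $1-b<2a<1-\beta$, and put $\zeta=T^{-a}$. Fix an integer $M$, and take $T$ large. For $x\in\mathcal A_T(y)$ and $|j|\le M$, let $x^j=x+j\zeta v_T$. Then
\begin{equation}\label{eq:close}
\sum_{t<T}\|p_t(x^j)-p_t(x)\|^2=O(\zeta^2T^{1-b})=O(T^{-c}).
\end{equation}
Fix $t_*$ with $K(t_*+1)^{-b/2}\le1/2$. Then $\|\Phi_{t_*}(\nm x\pm v_T)\|\ge1/2$, so $\|\nm x\pm v_T\|\ge c$. Consequently $\|\nm{x^j}-\nm x\|\ge c\zeta$ for $j\ne0$. If such an $x^j$ were also in $\mathcal A_T(y)$, the triangle inequality would give
\[cT^{1-2a}\le T\|\nm{x^j}-\nm x\|^2\le6R_x(T)+6R_{x^j}(T)+o(1)=O(T^\beta),\]
which is false for large $T$. So the sets $\mathcal A_T(y)+j\zeta v_T$, for $0\le j\le M$, are disjoint.

\emph{Comparable likelihoods.} Because $v_T$ depends on the noise, we need a bound that holds for all alternatives at once. Put $\Delta_t(\theta)=q_{i_t}^\top(p_t(\theta)-p_t(x))$ and $\lambda=\log^2T$. For fixed $\theta$, the process $\exp(-\lambda\sum w_t\Delta_t-\lambda^2\sigma^2\sum\Delta_t^2/2)$ is a martingale with mean one. Thus
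\[\Pr\Bigl[\sum_{t<T}w_t\Delta_t<-1-\tfrac12\lambda\sigma^2\sum_{t<T}\Delta_t^2\Bigr]\le e^{-\lambda}.\]
Take a union bound over a $T^{-\eta-3}$-net of the sphere, which has polynomial size. Each $\Delta_t$ is $O(T^\eta)$-Lipschitz, and $\sum_{t<T}|w_t|\le T^2$ with probability tending to one. So there is an event $\mathcal G_T$, of probability tending to one, on which
\[\sum_{t<T}w_t\Delta_t(\theta)\ge-2-\lambda\sigma^2\sum_{t<T}\Delta_t(\theta)^2\qquad\text{for all }\theta.\]

Let $\ell(x,y)$ be the joint density. The log likelihood ratio of $x^j$ to $x$ is $\sigma^{-2}\sum(w_t\Delta_t-\Delta_t^2/2)$, with $\theta=\nm{x^j}$. The ratio of prior densities tends to one. By~\eqref{eq:close}, for large $T$ we have $\ell(x^j,y)\ge e^{-3/\sigma^2}\ell(x,y)$ on $\mathcal G_T\cap\{x\in\mathcal A_T\}$. Integrating over the disjoint translates, and then over $y$, gives
\[(M+1)e^{-3/\sigma^2}\Pr[\mathcal G_T\cap\{x\in\mathcal A_T\}]\le1.\]
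Let $T\to\infty$ and then $M\to\infty$. \qed

\section{Lemmas}

\begin{lemma}\label{lem:step}
Let $P$ be an orthogonal projection on a Euclidean space, and let $g(p)=Pp-(p^\top Pp)p$. On the unit sphere, $g$ is $2$-Lipschitz and $\|g\|\le1/2$. For $h>0$, the point $p_+=\nm{p+hPp}$ satisfies $\|p_+-p\|\le h/2$ and $\|p_+-p-hg(p)\|\le h^2$.
\end{lemma}
\begin{proof}
With $a=p^\top Pp$, we have $g\perp p$ and $\|g\|^2=a-a^2\le1/4$. Replacing $P$ by $P-I/2$, which has norm $1/2$, leaves $g$ unchanged on the sphere and gives the Lipschitz bound. Next, $p_+=\nm{p+h'g}$ with $h'=h/(1+ha)$. The angle moved is $\arctan(h'\|g\|)\le h/2$. Normalization changes $p+h'g$ by at most $h^2/8$, and $(h-h')\|g\|\le h^2/2$.
\end{proof}

\begin{lemma}\label{lem:escape}
Let $G_1,\dots,G_N$ have norm at most $L$, and let their convex hull have distance at least $\kappa>0$ from zero. Let $(z_t)$ be a sequence, put $\varrho_t=\|z_t-z_0\|$, and suppose that whenever $\varrho_t\le1$,
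\[\|z_{t+1}-z_t-\eta_tG_{i_t}\|\le L\eta_t(\varrho_t+\eta_t).\]
Then $\varrho_t\ge\varepsilon$ for at least $cT-C$ times $t<T$, where $\varepsilon,c,C>0$ depend only on $L,\kappa,\eta,s$.
\end{lemma}
\begin{proof}
Choose a unit vector $u$ with $u^\top G_i\ge\kappa$ for all $i$, and let $\varepsilon=\min\{1/2,\kappa/(8L),\kappa\eta/32\}$. We may assume $T$ is large. If $\varrho_t\ge\varepsilon$ throughout $[T/4,T/2]$, we are done. Otherwise, start from a time in this interval with $\varrho_t<\varepsilon$. While $\varrho_t\le2\varepsilon$, each step increases $u^\top z_t$ by at least $\kappa\eta_t/2$. Since $\sum_{T/2\le t<T-1}\eta_t\ge\eta/2$ and $\kappa\eta/4>4\varepsilon$, the distance exceeds $2\varepsilon$ before time $T$. Until then, each step has length at most $3L\eta_t\le12L\eta/T$. So $\varrho_t\in[\varepsilon,2\varepsilon]$ for at least $\varepsilon T/(12L\eta)-1$ times.
\end{proof}

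The last lemma says that low regret forces forgetting. Its proof uses summable perturbations of matrix products, in the manner of~\cite{bl}.

\begin{lemma}\label{lem:forget}
Let $\theta=p_0$ satisfy $H(\theta)\ne\emptyset$ and $\gamma_-=\gamma_-(\theta)>0$. Suppose a sequence of items has $R(T)=O(T^\beta)$ with $0<\beta<1$. Let $v_T$ be a unit vector minimizing $\|\Phi_Tv_T\|$. Then there is $K$ such that
\[\|\Phi_tv_T\|\le K(t+1)^{-\eta\gamma_-}\|\Phi_t\theta\|\qquad\text{for all }t\le T.\]
\end{lemma}
\begin{proof}
Constants may depend on $\theta$ and the sequence. By~\eqref{eq:step}, $r_k\ge r_t/2$ for $t\le k\le t+tr_t/\eta$. Hence $tr_t^3=O(t^\beta)$. Take an integer $\ell\ge6/(1-\beta)$ and put $t_j=j^\ell$, so that $r_t=O(j^{-2})$ for $t\ge t_j$.

On the block $[t_j,t_{j+1})$, let $\nu_j=O(1/j)$ be the sum of the step sizes. Let $\alpha^j$ be the item frequencies weighted by step size. Summing~\eqref{eq:step} over the block gives $\nu_jg_{\alpha^j}(\theta)=O(j^{-2})$. Hoffman's theorem~\cite{hoffman} states that the distance to a fixed nonempty polyhedron is at most a constant times the violation of its defining linear constraints. So $\nu_j\operatorname{dist}(\alpha^j,H(\theta))=O(j^{-2})$. Let $\Sigma_j$ be the matrix $\Sigma_\alpha$ at the point of $H(\theta)$ nearest to $\alpha^j$. Then
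\[B_j:=\Phi_{t_{j+1}}\Phi_{t_j}^{-1}=I+\nu_j\Sigma_{\alpha^j}+O(\nu_j^2)=e^{\nu_j\Sigma_j}+O(j^{-2}).\]
These errors are summable. Products over partial blocks, and their inverses, have bounded norm. Write $\sum^{(t)}$ for a sum over the blocks completed by time $t$. Since $p_{t_j}=\theta+O(j^{-2})$ and $\theta$ is an eigenvector of $\Sigma_j$,
\begin{equation}\label{eq:growth}
\|\Phi_t\theta\|\ge c\exp\Bigl(\sum\nolimits^{(t)}\nu_j\,\theta^\top\Sigma_j\theta\Bigr),\qquad\sum\nolimits^{(t)}\nu_j=\eta\log(t+1)+O(1).
\end{equation}

Suppose first that $H(\theta)$ is a single point, so that $\Sigma_j=\Sigma$ for all $j$. Put $\mu=\lambda_d(\Sigma)$. Then $e^{\nu_j\mu}B_j^{-1}=e^{-\nu_j(\Sigma-\mu I)}+O(j^{-2})$, and every product of the leading terms has norm one. So products of consecutive matrices $e^{\nu_j\mu}B_j^{-1}$ have bounded norm. Those that begin at a sufficiently large fixed index have norm at least $1/2$. It follows that
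\[\|\Phi_t\Phi_T^{-1}\|\le C\Bigl(\frac{t+1}{T+1}\Bigr)^{\eta\mu},\qquad\|\Phi_T^{-1}\|\ge c(T+1)^{-\eta\mu}.\]
Hence $\|\Phi_tv_T\|\le\|\Phi_t\Phi_T^{-1}\|/\|\Phi_T^{-1}\|\le C(t+1)^{\eta\mu}$, and~\eqref{eq:growth} gives the claim.

In the other case, $\theta$ is the top eigenvector of each $\Sigma_j$, with gap at least $\gamma_-$. Use~\eqref{eq:decomp} at $x=\theta$. We have $\|J_tv\|=\|\Phi_tv\wedge\Phi_t\theta\|/\|\Phi_t\theta\|^2$. The product of the two largest singular values is submultiplicative, and for $B_j$ it equals $e^{\nu_j(\lambda_1(\Sigma_j)+\lambda_2(\Sigma_j))}+O(j^{-2})$. So~\eqref{eq:growth} gives $\|J_t\|\le C(t+1)^{-\eta\gamma_-}$. By~\eqref{eq:decomp}, the same bound holds for $\|m_T-m_t\|$. Since $p_Tm_T^\top$ has rank at most one,
\[|m_T^\top v_T|\le\|\Phi_Tv_T\|/\|\Phi_T\theta\|\le\|J_T\|.\]
Therefore $\|\Phi_tv_T\|/\|\Phi_t\theta\|\le\|J_t\|+\|m_t-m_T\|+\|J_T\|\le K(t+1)^{-\eta\gamma_-}$.
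\end{proof}

\end{document}
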